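# LEXICOGRAPHICAL SEPARATION IN Rⁿ FROM THE LEAST UPPER BOUND PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Martínez-Legaz and Singer that two subsets of $R^n$ have disjoint convex hulls if and only if they are separated, in the lexicographical order, by a linear operator, an isomorphism or an isometry, or, equivalently, by a generalized half-space. One observation on real suprema yields both the operator and the half-space. No topology, hyperplane separation theorem or maximal convex set is used. We also give a single short proof of their two theorems on separating a set $G$, with $G+R^n_+$ convex, from the non-positive orthant (with or without the origin) by operators subject to sign conditions.

## §0. Introduction

The purpose of this paper is to simplify the proof of the lexicographical separation theorem of Martínez-Legaz and Singer ([8], theorem 2.1), together with its refinements for the non-positive orthant ([8], theorems 3.1 and 3.2).

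The proof in [8] quotes from [6] the essential case, that of a convex set and a point. We know of two routes to that case. The first is an induction which finds a supporting hyperplane and passes to the part of the set lying in it; see e.g. Khovanskii [3], theorem 21, and, for a related iteration with two sets, Scott [11], §6.3. This induction is short, but it rests on the supporting hyperplane theorem for non-closed convex sets. The usual proof of that theorem needs nearest points, a compactness argument, and the fact that a convex set and its closure have the same interior. The second route ([8], remark 1.1) enlarges the set to a maximal convex set missing the point, and applies the structure theory of such "semi-spaces", which goes back to Hammer [1] and Klee [4]. For a survey of separation theorems, see [12]. Once the operator is available, a further argument with lexicographical suprema produces the generalized half-space in [8].

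Our observation is that this last, easy step is enough to prove the whole theorem. If one can locate a cut between two lexicographically ordered subsets of $R^n$, then an explicit formula turns a separating operator in dimension $n$ into one in dimension $n+1$. Thus the theory underlying both routes can be omitted. What remains is one lemma on suprema, one induction and Gram–Schmidt orthonormalization (§§1–2). The hyperplane separation theorem becomes a corollary (§4).

For the orthant, [8] first finds a separating isometry, then analyses the signs of its leading rows and rebuilds the other rows by induction. In §3 we avoid all of this by adjoining the unit vectors to the set before separating.

Several ingredients are not new. Adding one dimension by means of a supremum is the classical Hahn–Banach step. Pairing the points on opposite sides of a coordinate hyperplane is the step of Fourier–Motzkin elimination. Lexicographical representations of totally ordered linear spaces were built by successive extensions by Hausner and Wendel [2]. Lemma 1.1 is a form of the known description of lexicographical cuts (compare [8], [10]), and the realization of a cut by inserting one coordinate is familiar for ordered groups; see Kuhlmann and Nart [5]. Our contribution is to combine these devices into a direct proof of separation, which we have not found in the literature.

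## §1. Preliminaries. The case of a convex set and the origin

For $x,y\in\overline R^n$, where $\overline R=[-\infty,+\infty]$, we write $x<_Ly$ if $x\ne y$ and $x_i<y_i$ at the first index $i$ where they differ. An inequality involving sets is required to hold for all their elements, so it is vacuous if one of the sets is empty. We denote by $x^{[k]}$ the vector of the first $k$ coordinates of $x$, and put $A^{[k]}=\{a^{[k]}\mid a\in A\}$. In this section we allow the dimension $0$, with $R^0=\{0\}$; afterwards $n\ge1$.

As in [8], $\mathcal L(R^n)$, $\mathcal U(R^n)$ and $\mathcal O(R^n)$ are the sets of linear operators, isomorphisms and linear isometries of $R^n$. We identify operators with their matrices in the unit vector basis $e_1,\dots,e_n$. The convex hull of $G$ is $\operatorname{co}G$.

The order $<_L$ is total. On $R^n$ it is preserved by translations and by positive scalars, and reversed by negative scalars. A lower triangular matrix $\ell$ with positive diagonal changes neither the position nor the sign of the first non-zero coordinate of a vector, so

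$$x>_L0\ \Longrightarrow\ \ell(x)>_L0. \tag{1.1}$$

**Lemma 1.1.** *If $A,B\subseteq R^n$ and $A<_LB$, then there exist $k\in\{0,\dots,n\}$ and $z\in R^k$ such that*

$$A^{[k]}\le_L z\le_L B^{[k]} \tag{1.2}$$

*and $z\notin A^{[k]}\cap B^{[k]}$.*

**Proof.** Take the largest $k\le n$ for which some $z$ satisfies (1.2); the value $k=0$ always qualifies. Suppose that both $A'=\{a\in A\mid a^{[k]}=z\}$ and $B'=\{b\in B\mid b^{[k]}=z\}$ are non-empty. Since $A'<_LB'$, we have $k<n$ and $a_{k+1}\le b_{k+1}$ for all $a\in A'$, $b\in B'$. Hence $\zeta=\sup_{a\in A'}a_{k+1}$ is finite, and $(z,\zeta)$ satisfies (1.2) for $k+1$, the comparison with points outside $A'\cup B'$ being already decided by the first $k$ coordinates. This contradicts the choice of $k$. ∎

We can now prove the theorem of [6], with the point placed at the origin.

**Theorem 1.1.** *If $C\subseteq R^n$ is convex and $0\notin C$, then there exists $v\in\mathcal O(R^n)$ such that $v(C)>_L0$.*

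**Proof.** Gram–Schmidt orthonormalization of the rows of an isomorphism multiplies it on the left by a lower triangular matrix with positive diagonal. So, by (1.1), it suffices to find an isomorphism. We use induction on the dimension; in dimension $0$ the set $C$ is empty.

Let $C\subseteq R^n\times R$. By the induction hypothesis, there is $v\in\mathcal U(R^n)$ such that $v(x)>_L0$ whenever $(x,0)\in C$. Put

$$A=\{v(x)/t\mid (x,t)\in C,\ t<0\},\qquad B=\{v(x)/t\mid (x,t)\in C,\ t>0\}.$$

If $(x,s),(y,t)\in C$ and $s<0<t$, then convexity gives $\bigl(\frac{tx-sy}{t-s},0\bigr)\in C$, so $t\,v(x)>_Ls\,v(y)$. Dividing by $st<0$, we see that $A<_LB$.

Take $k$ and $z$ from lemma 1.1. Let $\varepsilon=-1$ if $z\in A^{[k]}$, and $\varepsilon=1$ otherwise. Split $v$ into its first $k$ rows $v'$ and its remaining rows $v''$, and define

$$w(x,t)=\bigl(v'(x)-tz,\ \ \varepsilon t,\ \ v''(x)\bigr). \tag{1.3}$$

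Then $w\in\mathcal U(R^{n+1})$, since $w(x,t)=0$ forces $t=0$ and then $v(x)=0$.

Let $(x,t)\in C$. If $t=0$, then $w(x,t)$ is $v(x)$ with a zero inserted, so $w(x,t)>_L0$. If $t\ne0$, then multiplying the appropriate half of (1.2) by $t$ gives $v'(x)-tz\ge_L0$. In case of equality, either $t<0$ and $z\in A^{[k]}$, or $t>0$ and $z\in B^{[k]}$, whence $z\notin A^{[k]}$. In both cases $\varepsilon t>0$. Thus again $w(x,t)>_L0$. ∎

**Remark 1.1.** The freedom to choose the position of the new row in (1.3) is essential. For $C=\{(x,t)\in R^2\mid t>0\}$ the row $\varepsilon t$ must come first, while for $C=\{(x,t)\in R^2\mid x>0\}$ it must come last.

## §2. The case of two sets

A *generalized half-space* [8] is a set of the form $\{y\in R^n\mid v(y)<_Lz\}$, with $v\in\mathcal L(R^n)$ and $z\in\overline R^n$. Both such a set and its complement are convex, because a convex combination of two vectors lies lexicographically between them.

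**Theorem 2.1** ([8], theorem 2.1). *For arbitrary $G_1,G_2\subseteq R^n$, the following statements are equivalent:*

1°. $\operatorname{co}G_1\cap\operatorname{co}G_2=\emptyset$.

2°–4°. *We have $v(G_1)<_Lv(G_2)$ for some $v$ in $\mathcal L(R^n)$, $\mathcal U(R^n)$, $\mathcal O(R^n)$, respectively.*

5°. *Some generalized half-space contains one of the sets $G_1,G_2$ and is disjoint from the other.*

**Proof.** 1°⇒4°. Apply theorem 1.1 to $C=\operatorname{co}G_2-\operatorname{co}G_1$.

4°⇒3°⇒2° hold because $\mathcal O(R^n)\subseteq\mathcal U(R^n)\subseteq\mathcal L(R^n)$.

2°⇒5°. Apply lemma 1.1 to $A=v(G_1)$ and $B=v(G_2)$. If $z\notin A^{[k]}$, then the generalized half-space

$$\{y\mid v(y)^{[k]}<_Lz\}=\{y\mid v(y)<_L(z,-\infty,\dots,-\infty)\} \tag{2.1}$$

contains $G_1$ and misses $G_2$. Otherwise $z\notin B^{[k]}$, and the set (2.1) formed with $-v,-z$ in place of $v,z$ contains $G_2$ and misses $G_1$.

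5°⇒1°. The generalized half-space and its complement are disjoint convex sets, each containing one of $G_1,G_2$. ∎

**Remark 2.1.** The only non-algebraic fact used above is the existence of the supremum $\zeta$ in lemma 1.1. Every proof must use it in some form, since for $n=1$ the implication 1°⇒5° contains Dedekind's axiom.

## §3. The case of the non-positive orthant

Let $R^n_+$ be the set of vectors with non-negative coordinates. For $v\in\mathcal L(R^n)$, we write $v\ge0$ if all entries of $v$ are non-negative, and $v\ge_L0$ if all its columns satisfy $v(e_j)\ge_L0$. The first property implies the second. The two choices of $K$ below give theorems 3.1 and 3.2 of [8], respectively.

**Theorem 3.1.** *Let $K=R^n_+$ or $K=R^n_+\setminus\{0\}$, and let $G\subseteq R^n$ be such that $G+R^n_+$ is convex. The following statements are equivalent:*

1°. $0\notin G+K$.

2°. $G\cap(-K)=\emptyset$.

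3°. $(\operatorname{co}G)\cap(-K)=\emptyset$.

4°–6°. *We have $v(G)>_Lv(-K)$ for some $v$ in $\mathcal L(R^n)$, $\mathcal U(R^n)$, $\mathcal O(R^n)$, respectively.*

7°–9°. *Statements 4°, 5°, 6°, respectively, hold with $v\ge_L0$.*

10°–11°. *Statements 4°, 5°, respectively, hold with $v\ge0$.*

**Proof.** 1°⇒9°. Since $K=R^n_++K$, the set $D=G+K=(G+R^n_+)+K$ is convex, and $D+R^n_+=D$. Let

$$C=\operatorname{co}\bigl(D\cup\{e_1,\dots,e_n\}\bigr). \tag{3.1}$$

Each point of $C$ is either some $p\in\operatorname{co}\{e_1,\dots,e_n\}$, or has the form $\lambda x+(1-\lambda)p$ with such a $p$, with $x\in D$ and with $0<\lambda\le1$. In the latter case it lies in $\lambda(D+R^n_+)=\lambda D$. Hence $0\notin C$, and theorem 1.1 gives $v\in\mathcal O(R^n)$ with $v(G+K)>_L0$ and $v(e_j)>_L0$ for all $j$. This is 9°.

9°⇒11°. Let $v=(m_{ij})$ be as in 9°. For real $M>0$, let $\ell$ be the lower triangular matrix with entries $\ell_{ir}=M^{i-r}$ for $r\le i$. Then

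$$(\ell v)_{ij}=m_{1j}M^{i-1}+m_{2j}M^{i-2}+\dots+m_{ij}. \tag{3.2}$$

Since $v\ge_L0$, each of these polynomials in $M$ is zero or has a positive leading coefficient. So the isomorphism $\ell v$ is $\ge0$ for large $M$, and it still separates, by (1.1).

The implications 9°⇒8°⇒7°, 9°⇒6°⇒5°⇒4° and 11°⇒10°⇒7°⇒4° only weaken the requirements on $v$. Theorem 2.1 gives 4°⇒3°, and 3°⇒2°⇒1° are immediate. ∎

**Remark 3.1.** a) The passage from $v\ge_L0$ to a non-negative matrix by a triangular factor is due to Martínez-Legaz ([7], corollary 2.1) and is quoted in [8]. Formula (3.2) proves it by the familiar device of a large parameter.

b) Applying theorem 3.1 to $\operatorname{co}G$, and using theorem 2.1 for 4°⇒3°, one sees that 3°–11° are equivalent for every $G\subseteq R^n$.

## §4. Applications

First we recover the classical theorem on which the usual induction depends.

**Theorem 4.1.** *If $G_1,G_2\subseteq R^n$ are non-empty, convex and disjoint, then there is a linear functional $f$, not constant on $G_1\cup G_2$, such that $f(G_1)\le f(G_2)$.*

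**Proof.** Take $v$ as in theorem 2.1. It is not constant on $G_1\cup G_2$. Its first row which is not constant there is the required $f$. ∎

The basic surrogate duality statements of the companion paper [9] (see its theorems 1.1 and 6.1) now also rest on lemma 1.1 alone. The deduction below follows [9].

Let $g_0\in G\subseteq R^n$ and $h:R^n\to\overline R^m$. With $\le$ taken coordinatewise, put

$$E=\{y\in R^n\mid h(y)\le h(g_0),\ h(y)\ne h(g_0)\}.$$

The point $g_0$ is a *Pareto solution on* a set $\Delta$ if $g_0\in\Delta$ and $\Delta\cap E=\emptyset$.

**Theorem 4.2.** *Assume that $E$ is convex.*

a) *If $G$ is convex, then $g_0$ is a Pareto solution on $G$ if and only if, for some $v\in\mathcal O(R^n)$, it is one on*

$$\Delta_{G,v}=\{y\mid v(y)\ge_Lv(g)\text{ for some }g\in G\}.$$

b) *If $G=\{y\mid u(y)\le0\}$, where $u:R^n\to R^d$ has convex components, then $g_0$ is a Pareto solution on $G$ if and only if, for some $v\in\mathcal O(R^d)$ with $v\ge_L0$, it is one on*

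$$\Delta_{u,v}=\{y\mid v(u(y))\le_L0\}.$$

*The same holds with $v\in\mathcal U(R^d)$, $v\ge0$.*

**Proof.** Both surrogate sets contain $G$, which gives the "if" parts. Assume now that $G\cap E=\emptyset$. In case a), theorem 2.1 gives $v$ with $v(E)<_Lv(G)$, so $E$ misses $\Delta_{G,v}$. In case b), $u(E)$ misses $-R^d_+$ and $u(E)+R^d_+$ is convex. Theorem 3.1 gives $v$ of either kind with $v(u(E))>_Lv(0)=0$, so $E$ misses $\Delta_{u,v}$. ∎
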